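# THE BEST WRONG MODEL: EXACT RISK OF TRACTABLE CONVEX SURROGATES IN TWO-SCALE GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex surrogate for the cumulant generating function makes prediction in a coupled Gaussian mixture tractable, at some cost in mean-squared error (MSE). We ask for the smallest possible cost, over all polynomial-time convex surrogates and all fitted parameters. We compute it for a class of two-scale models, in which coarse labels determine fine ones. The answer is a formula in the Wasserstein distance between two scalar Gaussian mixtures. Explicit surrogates with dimension-free Lipschitz constants achieve it, to any accuracy, on every model in the class. If one-way functions exist, the class contains models on which no tractable convex surrogate does better. The cost vanishes precisely when the ratio of coarse to fine nodes reaches an explicit threshold. On a sparse pairwise ensemble, a semidefinite surrogate succeeds above the same threshold, and every tractable convex surrogate fails below it if noisy 3XOR is hard.

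## I. INTRODUCTION

In a coupled mixture of Gaussians, the optimal predictor is determined by the gradient of a convex function that is generally hard to compute. Wainwright [1], [2] proposed replacing this function by a tractable convex surrogate, and fitting deliberately wrong parameters to compensate. He proved that the resulting predictor is Lipschitz stable, and he bounded its increase in MSE over the Bayes optimum. This bound concerns a given surrogate and a given fitting rule. If both may be chosen freely, subject only to convexity and polynomial running time, how small can the increase be, and what does the best predictor look like?

Published lower bounds restrict the form of the convex problem. Celentano and Montanari [3] treat permutation-symmetric penalties in regression with Gaussian designs, and Tan et al. [4] study right-rotationally invariant designs. Ghazi and Lee [5] treat the Sherali–Adams and Lasserre hierarchies for decoding. Here we restrict only the running time. We obtain matching upper and lower bounds at every signal-to-noise ratio (SNR), and we show that the optimal predictor is asymptotically unique.

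Several ingredients are borrowed. Pseudorandom data with a recoverable key appear in work on robust classification [6], [7], and our lower bound is related to quiet planting arguments for certification [8]. Our surrogate uses the sorted $\ell_1$ norm [9]. The semidefinite analysis combines Feige's use of pair statistics [10] with reweighting of pseudoexpectations [11]. All proofs are in the Appendix.

## II. BACKGROUND

**Model:** Each of $N$ observed nodes carries a sign, which selects one of the components $\mathcal N(\pm\nu,\sigma^2)$ for $Z_s$. As in [1], we observe $Y=\alpha Z+\sqrt{1-\alpha^2}\,W$, with $W$ standard Gaussian and $0<\alpha<1$.

In a *two-scale model*, the signs consist of a random coarse layer $U\in\mathcal U\subseteq\{\pm1\}^K$ and a fine layer $X=G(U)\in\{\pm1\}^M$, where $G$ is computable in polynomial time. Thus $N=K+M$. We let $M\to\infty$ with $K/M\to\beta\in(0,\infty)$.

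**Prediction:** Put $V=\alpha^2\sigma^2+1-\alpha^2$ and $\lambda=\alpha^2\nu^2/V>0$. The halved log likelihood ratios $\alpha\nu Y_s/V$ form a vector $\xi=(h,\gamma)$, with

$$h=\lambda U+\sqrt\lambda\,W',\qquad \gamma=\lambda X+\sqrt\lambda\,W'', \tag{1}$$

where $W',W''$ are independent standard Gaussian vectors. Given the signs and $Y$, the mean of $Z$ is $\omega Y+\kappa(U,X)$, where $\omega=\alpha\sigma^2/V$ and $\kappa=\nu(1-\alpha^2)/V$.

Approximate sign means $\tau(\xi)$ therefore give the predictor $\widehat z=\omega Y+\kappa\tau$. Its total MSE is a constant plus $\kappa^2M\mathcal R$, where

$$\mathcal R:=\frac1M\,\mathbb E\|(U,X)-\tau(\xi)\|^2. \tag{2}$$

We call $\mathcal R$ the risk.

**Convex surrogates:** A *convex surrogate* is a differentiable convex function $C:\mathbb R^N\to\mathbb R$ with gradient in $[-1,1]^N$. It predicts with $\tau=\nabla C$. Fitted parameters are absorbed into $C$, so the method of [1] corresponds to $C(\xi)=C_\rho(\widehat\theta+\xi)$.

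A map is *tractable* if randomized circuits of polynomial size compute it to accuracy $1/N$, with exponentially small failure probability. A surrogate is tractable if its gradient is. The circuits may depend arbitrarily on the model, so fitting may use unlimited data and time. We suppress the rounding of real inputs, which changes the inequalities below by $o(M)$.

**Two properties of models:** A two-scale model is *decodable* if, for some $\epsilon=o(1)$:

- (D1) $\log|\mathcal U|=o(K)$, and $\langle u,u'\rangle\le\epsilon K$ for distinct $u,u'\in\mathcal U$.
- (D2) Given $y\in[-1,1]^K$, the set $\{u\in\mathcal U:\langle y,u\rangle\ge\epsilon K\}$ can be listed in randomized polynomial time.

In such a model the Bayes risk tends to zero, since $U$ maximizes $\langle h,u\rangle$ over $\mathcal U$ with high probability.

Let $X^\delta$ be $X$ with each sign flipped independently with probability $\delta$. The model is *opaque* if, for every fixed $\delta\in(0,\frac12)$:

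- (O1) Every tractable statistic with values in $[-1,1]$ has the same mean, up to $o(1)$, on $X^\delta$ as on uniformly random signs.
- (O2) Every tractable map $v$ with values in $[-1,1]^K$ satisfies $\mathbb E\langle v(X^\delta),U\rangle=o(K)$.

These statistics and maps may use independent randomness.

**Example:** Suppose that one-way functions secure against polynomial-size circuits exist. Then there are pseudorandom generators of any polynomial stretch [12]. Let $\mathrm{Enc}$ encode $n$ bits by a Reed–Solomon code, over a binary extension field of sufficiently large polynomial size, concatenated with the Hadamard code. Distinct codewords have inner product in $[0,K/n]$. All codewords having inner product at least $K/(2n)$ with a given sign vector can be listed in polynomial time [13].

Take a uniform seed $S$ and an independent fair sign $\varsigma$. Let $U=\varsigma\,\mathrm{Enc}(S)$, and let $X$ be the generator's output on $S$. Property (D1) holds with $\epsilon=1/n$, and repeated randomized rounding of $y$ gives (D2). The generator gives (O1), and the sign $\varsigma$ gives (O2). So models with both properties exist for every $\beta$.

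This model is a pairwise Markov random field with hard constraints and one latent node per gate, whose label lists the gate's inputs. Latent nodes can be avoided under the stronger assumption of generators with constant locality and arbitrary polynomial stretch [14]. In that case each fine label lists the seed bits that it reads, and the codeword is repeated until the encoder accounts for only $o(M)$ nodes. Observing these nodes does not affect our bounds, since setting their fields to zero moves $\xi$ by $o(M)$ in expected $\ell_1$ norm.

## III. PROPOSED APPROACH

**A scalar transport problem:** Let $X_0$ be a fair sign, and let $\Gamma=\lambda X_0+\sqrt\lambda\,W_0$ with $W_0$ standard Gaussian. For $t\ge0$, the law of $\Gamma+tX_0$ is

$$\mu_t=\tfrac12\mathcal N(\lambda+t,\lambda)+\tfrac12\mathcal N(-\lambda-t,\lambda).$$

For $t>0$, let $T_t$ be the increasing map that carries $\mu_t$ to $\mu_0$. Define

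$$\psi_t(y)=\frac{y-T_t(y)}t,\qquad \Gamma_t=T_t(\Gamma+tX_0),\qquad \tau_t=\psi_t(\Gamma+tX_0).$$

Then $\Gamma_t$ has the same law as $\Gamma$, and

$$\Gamma_t-\Gamma=t(X_0-\tau_t). \tag{3}$$

We use three averages:

$$q(t)=\mathbb E\tau_t^2,\qquad r(t)=\mathbb E(X_0-\tau_t)^2,\qquad b(t)=\mathbb E\,\tau_t(\Gamma_t-\Gamma).$$

Increasing maps are optimal for quadratic transport on the line [15], so $q(t)=W_2^2(\mu_t,\mu_0)/t^2$, where $W_2$ is the Wasserstein distance. By (3),

$$r(t)=1-q(t)-2b(t)/t. \tag{4}$$

**The surrogate:** Fix $t,\eta>0$, and put $k=\lceil\epsilon K\rceil$. Choose $w\in[-1,1]^M$ whose empirical distribution converges to the law of $X_0\tau_t$, for instance a vector of its quantiles. Let $P$ be the set of permutations of $w$. With $\circ$ denoting the entrywise product, define

$$\mathcal K_u=\{(u,\,G(u)\circ p):p\in P\},\qquad u\in\mathcal U,$$

$$\mathcal K_0=\{(z,\,x\circ p):z\in[-1,1]^K,\ \|z\|_1\le k,\ x\in\{\pm1\}^M,\ p\in P\}.$$

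Let $\mathcal K$ be the convex hull of all these sets. Our surrogate is

$$C(\xi)=\max_{\tau\in\mathcal K}\Big\{\langle\xi,\tau\rangle-\frac\eta2\|\tau\|^2\Big\}. \tag{5}$$

The set $\mathcal K_0$ makes (5) tractable, because it scores at least as well as every codeword that the list decoder omits. It also competes with the true codeword. Per fine node, it gains $b(t)$ by rearranging the fine layer, and it gives up $\beta\lambda$ on the coarse layer. We therefore choose $t$ with $b(t)<\beta\lambda$.

> **Algorithm for fitting and prediction:**
>
> 1. Choose $t$ with $b(t)<\beta\lambda$ and $r(t)$ nearly minimal, and form $w$.
> 2. Given an observation, compute $\xi$.
> 3. Solve (5) by Frank–Wolfe iterations. In each linear subproblem, use (D2) to find the sets $\mathcal K_u$ that might beat $\mathcal K_0$. Optimize over these sets and $\mathcal K_0$ by sorting.
> 4. Output $\widehat z=\omega Y+\kappa\tau$, where $\tau$ is the maximizer.

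## IV. THEORETICAL GUARANTEES

**Stability and running time:** The surrogate has the stability property studied in [1], with a constant independent of $N$.

**Proposition 1.** *In a decodable model, (5) is a tractable convex surrogate, and $\|\nabla C(\xi)-\nabla C(\xi')\|\le\|\xi-\xi'\|/\eta$ for all $\xi,\xi'$.*

**The optimal risk:** Define

$$\boxed{\,R(\lambda,\beta):=\sup_{t>0}\Big\{1-\frac{W_2^2(\mu_t,\mu_0)}{t^2}-\frac{2\beta\lambda}t\Big\}.\,} \tag{6}$$

**Theorem 1.** *Let $\lambda,\beta>0$.*

*(a) For each $\varepsilon>0$, there are $t,\eta>0$, depending only on $(\lambda,\beta,\varepsilon)$, such that in every decodable model the surrogate (5) satisfies*
$$\limsup\mathcal R\le R(\lambda,\beta)+\varepsilon.$$

*(b) In every opaque model, every tractable convex surrogate satisfies $\liminf\mathcal R\ge R(\lambda,\beta)$. More precisely, let $\tau^f$ be the fine part of its gradient. Then for every $t>0$,*

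$$\mathcal R\ge1-q(t)-\frac{2\beta\lambda}t+\frac1M\mathbb E\|\tau^f-\psi_t(\gamma+tX)\|^2-o(1). \tag{7}$$

In a model with both properties, the infimum over tractable convex surrogates of the asymptotic increase in MSE per node is therefore exactly

$$\frac{\kappa^2}{1+\beta}\,R(\lambda,\beta).$$

When $R>0$, the supremum in (6) is attained, and (7) at the maximizing $t$ identifies the optimal predictor. Every nearly optimal surrogate must behave as if it decoded the fine labels, added a bias $t$ toward them, and applied $\psi_t$. Some hardness assumption is needed to produce opaque decodable models, since the exact cumulant generating function is a convex surrogate with vanishing risk.

**Shape of the curve:** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

$$\beta_c(\lambda):=\frac{\mathbb E|\Gamma|}\lambda-1=2\Big[\frac{\varphi(\sqrt\lambda)}{\sqrt\lambda}-\Phi(-\sqrt\lambda)\Big]. \tag{8}$$

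Write $\mathrm{mmse}(\lambda)=\mathbb E\,\mathrm{sech}^2\Gamma$ for the error per node of the independence model.

**Proposition 2.**

*(a) If $\beta\ge\beta_c$, then $R=0$. If $\beta<\beta_c$, then $R\ge\lambda(\beta_c-\beta)^2/2$.*

*(b) For fixed $\lambda$, as $\beta\to0$,*
$$R=\mathrm{mmse}(\lambda)-\sqrt{8\beta\lambda\,\mathbb E\,\mathrm{sech}^4\Gamma}+O(\beta).$$

*(c) For fixed $\beta$, $R\to1$ as $\lambda\to0$.*

For the first mixture used in [1], with $\nu=1$ and $\sigma^2=\frac12$, the choice $\alpha^2=\frac23$ gives $\lambda=1$ and $\beta_c\approx0.167$. Part (c) shows that the low-SNR optimality proved in [1] for fixed $N$ is not uniform in $N$ on these models, whichever tractable convex surrogate is used.

## V. A SPARSE ENSEMBLE

The threshold (8) also governs a simple, fully observed pairwise model with no list-decodable code. There it is attained by a standard relaxation of the marginal polytope.

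Take $n$ fair signs $S_i$. The coarse layer consists of $\ell=\beta\Delta$ copies of each, joined in a star. Here $\beta$ is rational and $\ell$ is an integer. Draw $M=\Delta n$ independent uniform triples $(i,j,k)$ of distinct indices. Each triple gives a fine node with label $(S_i,S_j,S_k)$, joined to the three star centers by equality constraints. Its mixture component is $S_iS_jS_k$.

In this section, circuits receive the triples as input, and expectations include the triples. This covers any polynomial-time fitting procedure, since training samples can be simulated. The *noisy 3XOR assumption* (see [16]) is that (O1) holds in this ensemble for all constant $\Delta$ and $\delta$.

A *pseudoexpectation of degree $D$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ on $\{\pm1\}^n$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D/2$. The *semidefinite surrogate* is (5), with $\mathcal K$ replaced by the set of vectors having entries $\widetilde{\mathbb E}x_i$ on coarse nodes and $\widetilde{\mathbb E}x_ix_jx_k$ on fine nodes. For fixed $D\ge6$, it is tractable and its gradient is $1/\eta$-Lipschitz.

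**Theorem 2.** *Fix $\lambda$ and $\beta$, and let $n\to\infty$ with $\Delta$ fixed.*

*(a) Ordinary sum-product, run from uniform messages for any fixed number of iterations greater than one, has $\limsup\mathcal R\le12(1+\beta)e^{-\lambda\beta\Delta/2}$.*

*(b) If $\beta>\beta_c$, then for each $\varepsilon>0$ there are $D,\eta$ such that the semidefinite surrogate has $\limsup\mathcal R\le\varepsilon$ for all large $\Delta$.*

*(c) If $\beta<\beta_c$, then under the noisy 3XOR assumption every tractable convex surrogate has $\liminf\mathcal R\ge R(\lambda,\beta)>0$, for every $\Delta$.*

The local polytope of [1] cannot simply be substituted in (b). In that polytope, coarse means $S_i/3$ are compatible with either value of every parity: flip one random sign of the triple, or flip a random pair with probability $\frac12$. Such a point outscores the true labels whenever $\beta<\frac32\beta_c$.

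## VI. CONCLUSION

For decodable opaque models, the best risk available to tractable convex surrogates is given by (6), and an essentially unique predictor attains it. The upper bounds are unconditional, while the existence of opaque models rests on hardness assumptions. We have treated two components of equal variance. In the sparse ensemble we have located the threshold, but the exact risk below it remains open.

## APPENDIX: PROOFS

We write $o_P(M)$ for a random term that, divided by $M$, tends to zero in probability.

### A. Scalar facts

**Lemma 1.** *The maps $T_t$ and $\psi_t$ are odd and nondecreasing, and $|\psi_t|\le1$. In particular, $T_t$ is $1$-Lipschitz. The functions $q,r,b$ are continuous, with $b(t)\to0$ as $t\to0$ and $r(t)\to0$ as $t\to\infty$.*

*Proof.* Let $F_t$ be the distribution function of $\mu_t$, so that $T_t=F_0^{-1}\circ F_t$. Oddness follows from symmetry. The inequalities $F_0(y-t)\le F_t(y)\le F_0(y+t)$ give $|\psi_t|\le1$.

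To see that $\psi_t$ is nondecreasing, we show $T_t'\le1$. Fix a quantile level $u$. At $F_t^{-1}(u)$, the distribution functions of the two Gaussian components take values $u\pm e$, where

$$\Phi^{-1}(u+e)-\Phi^{-1}(u-e)=2(\lambda+t)/\sqrt\lambda.$$

Thus $e$ increases with $t$. The density of $\mu_t$ at this point is $[I(u+e)+I(u-e)]/(2\sqrt\lambda)$, where $I=\varphi\circ\Phi^{-1}$. Since $I''=-1/I<0$, this density decreases with $t$. The derivative $T_t'$ is the ratio of the densities of $\mu_t$ and $\mu_0$ at equal quantile levels, so it is at most one.

Continuity follows from (3) and bounded convergence. Equation (3) also gives $|b(t)|\le2t$ and $r(t)\le4\mathbb E\Gamma^2/t^2$. ∎

We will also use the following identity, valid for $x=\pm1$ and real $\tau,\tau'$:

$$(x-\tau)^2=1-\tau'^2-2\tau(x-\tau')+(\tau-\tau')^2. \tag{9}$$

### B. Proof of Proposition 1

The gradient of (5) is the Euclidean projection of $\xi/\eta$ onto $\mathcal K\subseteq[-1,1]^N$. This gives the Lipschitz bound.

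Consider maximizing an arbitrary linear function $(h,\gamma)$ over $\mathcal K$. Sorting solves this problem on $\mathcal K_0$ and on any given $\mathcal K_u$. Let $c$ be the $k$th largest of the $|h_i|$, and let $\bar h$ be $h$ clipped to $[-c,c]$. The best coarse score in $\mathcal K_0$ is the sum of the $k$ largest magnitudes, which equals $kc+\|h-\bar h\|_1$.

Every fine vector available in $\mathcal K_u$ is also available in $\mathcal K_0$. Hence $\mathcal K_u$ can beat $\mathcal K_0$ only if

$$\langle h,u\rangle>kc+\|h-\bar h\|_1.$$

This forces $\langle\bar h,u\rangle>kc$, so that $c>0$ and $\langle\bar h/c,u\rangle>\epsilon K$. By (D2), all such $u$ can be listed. Linear optimization over $\mathcal K$ is therefore tractable.

After $j$ Frank–Wolfe iterations, the objective gap is at most $2\eta\,\mathrm{diam}(\mathcal K)^2/j\le8\eta N/j$ [17]. By strong concavity, the squared distance to the maximizer is at most $16N/j$. So $16N^3$ iterations suffice. ∎

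### C. Proof of Theorem 1(a)

Fix $t$ with $b(t)<\beta\lambda$. The variables $A_a=X_a\gamma_a$ are i.i.d. $\mathcal N(\lambda,\lambda)$, whatever the law of $X$. Put $g(y)=\psi_t(y+t)$, so that $g(A_a)$ has the law of $X_0\tau_t$. By Lemma 1, both $g(y)$ and $y-tg(y)=T_t(y+t)-t$ are nondecreasing.

Let $p^*\in P$ be ordered like $A$, and put $\tau^*=(U,X\circ p^*)$. The vectors $p^*$ and $g(A)$ are bounded, are ordered alike, and have the same limiting empirical distribution. Hence $\|p^*-g(A)\|^2=o_P(M)$.

We claim that, uniformly over $\tau\in\mathcal K$,

$$\langle\xi,\tau^*-\tau\rangle\ge c_0\|\tau^*-\tau\|^2-o_P(M),\qquad c_0:=\min\Big\{\frac t2,\frac{\beta\lambda-b(t)}{4(1+\beta)}\Big\}. \tag{10}$$

The left side is affine in $\tau$ and the right side is convex. It therefore suffices to check the points that generate $\mathcal K$.

*Points of $\mathcal K_U$.* For $p\in P$, the rearrangement inequality gives $\langle A-tg(A),p^*-p\rangle\ge0$. Since $\|p\|=\|p^*\|$,

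$$\langle A,p^*-p\rangle\ge t\langle p^*,p^*-p\rangle-o_P(M)=\frac t2\|p^*-p\|^2-o_P(M).$$

*All other generating points.* The coarse score of $\tau^*$ is $\lambda K+o_P(M)$. In $\mathcal K_0$, the coarse score is at most $\sqrt k\,\|h\|=o_P(M)$. For $u\ne U$, it is at most $\lambda\epsilon K+\sqrt\lambda\max_{u\in\mathcal U}\langle W',u\rangle$. This is $o_P(M)$, by (D1) and a union bound.

The fine score of any generating point is at most the inner product of the sorted vectors $|\gamma|$ and $|w|$. Divided by $M$, this converges to the mean product under the increasing coupling of $|\Gamma|$ and $|\tau_t|$. That mean is $\mathbb E\Gamma_t\tau_t$, because $\Gamma_t$ and $\tau_t$ are odd nondecreasing functions of the same variable. The fine score of $\tau^*$ is $M\,\mathbb E\Gamma\tau_t+o_P(M)$.

The total score gap is thus at least $(\beta\lambda-b(t))M-o_P(M)$. Since $\|\tau^*-\tau\|^2\le4N$, this proves (10).

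The maximizer $\widehat\tau$ in (5) satisfies $\langle\xi,\tau^*-\widehat\tau\rangle\le\eta N/2$. Also, $\|(U,X)-\tau^*\|^2/M\to r(t)$. By (10) and boundedness,

$$\limsup\sqrt{\mathcal R}\le\sqrt{r(t)}+\sqrt{\eta(1+\beta)/(2c_0)}.$$

As $\eta$ is arbitrary, it remains to show that $\inf\{r(t):b(t)<\beta\lambda\}\le R$. If $b(t)<\beta\lambda$ for all $t$, the infimum is zero by Lemma 1, while letting $t\to\infty$ in (6) gives $R\ge0$. Otherwise, let $t_0$ be the first point with $b(t_0)=\beta\lambda$. As $t\uparrow t_0$, equation (4) gives

$$r(t)\to1-q(t_0)-2\beta\lambda/t_0\le R.\qquad∎$$

### D. Proof of Theorem 1(b)

Fix $t>0$. Let $h^0=h-\lambda U$, which is pure noise. For $x\in\{\pm1\}^M$, define

$$\gamma(x)=\lambda x+\sqrt\lambda\,W'',\qquad\gamma'(x)=T_t(\gamma(x)+tx).$$

Abbreviate $\gamma'=\gamma'(X)$. The gradient inequality at $(h,\gamma)$, together with $\|\nabla C\|_\infty\le1$, gives

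$$\langle\tau^f,\gamma'-\gamma\rangle\le\lambda K+C(h^0,\gamma')-C(h,\gamma). \tag{11}$$

We show that the last difference has mean at most $o(M)$.

First consider the statistic

$$J(x)=\frac{C(h^0,\gamma'(x))-C(h^0,\gamma(x))}{2tM}.$$

It lies in $[-1,1]$, since $\|\gamma'(x)-\gamma(x)\|_\infty\le2t$. It is tractable: the noise can be sampled, and the numerator is the integral of a monotone directional derivative, which a Riemann sum approximates. For uniform $x$, both $\gamma(x)$ and $\gamma'(x)$ have law $\mu_0^{\otimes M}$ and are independent of $h^0$, so $J$ has mean zero. By (O1), $\mathbb EJ(X^\delta)=o(1)$.

Next, convexity gives

$$C(h,\gamma(X^\delta))\ge C(h^0,\gamma(X^\delta))+\lambda\big\langle\nabla_hC(h^0,\gamma(X^\delta)),U\big\rangle.$$

The last term has mean $o(M)$ by (O2). Combining these two facts,

$$\mathbb E\big[C(h^0,\gamma'(X^\delta))-C(h,\gamma(X^\delta))\big]\le o(M).$$

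The function $C$ is $1$-Lipschitz in $\ell_1$, and $T_t$ is $1$-Lipschitz. Replacing $X^\delta$ by $X$ therefore changes this mean by at most $(4\lambda+2t)\delta M$. Since $\delta$ is arbitrary, (11) yields

$$\mathbb E\langle\tau^f,\gamma'-\gamma\rangle\le\beta\lambda M+o(M). \tag{12}$$

Now apply (9) at each fine node, with $\tau'_a=\psi_t(\gamma_a+tX_a)$. We have $X_a-\tau'_a=(\gamma'_a-\gamma_a)/t$, and oddness gives $\mathbb E\tau_a'^2=q(t)$. Summing and using (12) proves (7). ∎

### E. Proof of Proposition 2

(a) By (3),

$$1-q(t)=\frac2t\,\mathbb EX_0(\Gamma_t-\Gamma)-\frac1{t^2}\mathbb E(\Gamma_t-\Gamma)^2. \tag{13}$$

This is at most $2(\mathbb E|\Gamma|-\lambda)/t=2\lambda\beta_c/t$. Hence $R=0$ when $\beta\ge\beta_c$.

By optimality of $T_t$, replacing $\Gamma_t$ in (13) by another variable of law $\mu_0$ can only decrease the right side. We use $X_0|\Gamma|$, which has this law because $|\Gamma|$ is independent of $X_0$. Since

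$$\mathbb E(X_0|\Gamma|-\Gamma)^2=4\mathbb E(X_0\Gamma)_-^2\le2\lambda,$$

we obtain $R\ge\sup_t\{2\lambda(\beta_c-\beta)/t-2\lambda/t^2\}$. For $\beta<\beta_c$, this equals $\lambda(\beta_c-\beta)^2/2$.

(b) Put $q_0=1-\mathrm{mmse}(\lambda)=\mathbb E\tanh^2\Gamma=\mathbb EX_0\tanh\Gamma$ and $a=\mathbb E\,\mathrm{sech}^4\Gamma$. The function $\mathrm{mmse}$ is smooth, with derivative $-a$ at $\lambda$ [18]. The path $s\mapsto\mu_s$ has velocity field $\mathbb E[X_0\mid\Gamma+sX_0]$. The Benamou–Brenier inequality [15] bounds $W_2^2(\mu_t,\mu_0)$ by $t$ times the integrated mean squared velocity, so

$$q(t)\le\frac1t\int_0^t\Big[1-\mathrm{mmse}\Big(\frac{(\lambda+s)^2}\lambda\Big)\Big]ds=q_0+at+O(t^2). \tag{14}$$

For the reverse bound, apply $\log\cosh$ to $\Gamma+tX_0=\Gamma_t+t\tau_t$, expand both sides to second order, and take expectations. This gives

$$2\mathbb E\tau_t\tanh\Gamma_t=2q_0+t\,\mathbb E(1-\tau_t^2)\,\mathrm{sech}^2\Gamma_t+O(t^2).$$

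With $d^2=\mathbb E(\tau_t-\tanh\Gamma_t)^2$, it follows that

$$q(t)\ge q_0+d^2+t(a-2d)-O(t^2)\ge q_0+at-O(t^2).$$

We next check that $q$ is nondecreasing. Among variables of law $\mu_0$, the one most correlated with $\tau_t$ is $\Gamma_t$. Hence $b(t)\ge0$ and $\mathbb E\tau_t(\Gamma_s-\Gamma)\le b(t)$. For $s\ge t$, equations (9) and (4) then give

$$1-q(s)\le r(t)+2b(t)/s\le1-q(t).$$

So only small $t$ matter in (6) as $\beta\to0$. Minimizing $at+O(t^2)+2\beta\lambda/t$ proves the claim.

(c) Take $t=\lambda^{3/4}$. The inequality in (14) gives $q(t)\to0$, and also $2\beta\lambda/t\to0$. ∎

### F. Proof of Theorem 2

(a) All but an expected $o(N)$ nodes have tree neighborhoods of any fixed radius. At such a node, sum-product computes the posterior mean given a ball of radius at least two. Uniform boundary messages are exact here, because the seeds beyond the boundary are fresh fair signs.

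This ball contains every copy of the seeds that determine the node's sign. Estimating each seed by the sign of the sum of its fields errs with probability at most $e^{-\lambda\ell/2}$. The resulting estimate has mean squared error at most $12e^{-\lambda\ell/2}$, and the posterior mean does at least as well.

(b) After a change of signs, we may assume $S=\mathbf1$. The score divided by $M$ is $\widetilde{\mathbb E}f$, where

$$f(x)=\frac1M\Big[\sum_iH_ix_i+\sum_aA_a\,x_{i_a}x_{j_a}x_{k_a}\Big].$$

Here $H_i\sim\mathcal N(\ell\lambda,\ell\lambda)$ and $A_a\sim\mathcal N(\lambda,\lambda)$ are independent of each other and of the triples. Put $\bar x=n^{-1}\sum_ix_i$ and $\zeta=\mathbb E(A_a)_-=\lambda\beta_c/2$. Implied constants below depend only on $\lambda$ and $\beta$.

*Step 1: concentration.* With probability tending to one, $M^{-1}\sum_i|H_i-\ell\lambda|=O(\Delta^{-1/2})$. Let $c_a$ be any one of $1$, $(A_a)_+$ and $(A_a)_-$. A sub-Gaussian tail bound and a union bound over $4^n$ pairs give, with probability tending to one,

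$$\max_{y,z\in\{\pm1\}^n}\Big|\frac1M\sum_ac_ay_{i_a}z_{j_a}-\mathbb E[c_1]\,\bar y\bar z\Big|=O(\Delta^{-1/2}).$$

The same holds for the other pairs of positions.

Grothendieck's inequality [19] states that replacing signs by unit vectors increases the maximum of a bilinear form by at most an absolute constant factor. The matrix $(\widetilde{\mathbb E}x_ix_j)$ is a Gram matrix of unit vectors. So under every pseudoexpectation, $M^{-1}\sum_ac_ax_{i_a}x_{j_a}$ may be replaced by $\mathbb E[c_1]\bar x^2$, with error $O(\Delta^{-1/2})$. Taking $z=\mathbf1$ gives the corresponding statement for linear terms.

*Step 2: two bounds.* A pseudoexpectation of degree six is nonnegative on nonnegative functions of three coordinates. From $|x_ix_jx_k|\le1$ we get

$$\widetilde{\mathbb E}f\le\widetilde{\mathbb E}Q_0(\bar x)+O(\Delta^{-1/2}),\qquad Q_0(y):=\beta\lambda y+\lambda+2\zeta.$$

Alternatively, eliminate the cubic term using $(1-x_i)(1-x_j)(1-x_k)\ge0$ when $A_a>0$, and $(1+x_i)(1-x_j)(1-x_k)\ge0$ when $A_a<0$. Step 1 then gives the same bound with $Q_0$ replaced by

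$$\begin{aligned}Q_1(y)&:=\beta\lambda y+(\lambda+\zeta)(1-3y+3y^2)+\zeta(1-y-y^2)\\&=Q_0(y)-y\,[2\zeta+(3\lambda+2\zeta)(1-y)].\end{aligned}$$

*Step 3: combining the bounds.* On $[-1,1]$, let $\chi(y)=2\zeta/[2\zeta+(3\lambda+2\zeta)(1-y)]$, which lies in $(0,1]$. Then

$$(1-\chi)Q_0+\chi Q_1=L,\qquad L(y):=\lambda(1+\beta)-\lambda(\beta-\beta_c)(1-y).$$

By uniform approximation, choose a polynomial $p$ such that $0<p<1$ and $(1-p)Q_0+pQ_1\le L+\eta$ on $[-1,1]$.

By the Markov–Lukács theorem, a polynomial nonnegative on $[-1,1]$ has the form $s_0+(1-y^2)s_1$, where $s_0,s_1$ are sums of squares. On the cube, $1-\bar x^2=\sum_{i,j}(x_i-x_j)^2/(2n^2)$. Hence the inequalities just listed, evaluated at $\bar x$, have sum-of-squares proofs of degree independent of $n$.

For a sufficiently large constant $D$, reweighting $\widetilde{\mathbb E}$ by $p(\bar x)$ or by $1-p(\bar x)$ therefore gives a positive multiple of a degree-six pseudoexpectation. Apply the $Q_1$ bound to the first reweighting and the $Q_0$ bound to the second. Adding them gives

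$$\widetilde{\mathbb E}f\le\lambda(1+\beta)-\lambda(\beta-\beta_c)(1-\widetilde{\mathbb E}\bar x)+\eta+O(\Delta^{-1/2}).$$

*Step 4: the risk.* The true labels have score $f(\mathbf1)=\lambda(1+\beta)+o_P(1)$. The maximizer in (5) satisfies $\widetilde{\mathbb E}f\ge f(\mathbf1)-\eta(1+\beta)/2$. Since $\beta>\beta_c$, it has $1-\widetilde{\mathbb E}\bar x=O(\eta+\Delta^{-1/2})$.

Finally, $(1-\tau_s)^2\le2(1-\tau_s)$, and $1-x_ix_jx_k\le(1-x_i)+(1-x_j)+(1-x_k)$. Step 1 with $c_a=1$ then gives $\limsup\mathcal R=O(\eta+\Delta^{-1/2})$.

(c) By Theorem 1(b) and Proposition 2(a), it suffices to verify (O2). Given a tractable map $v$, average its output over the copies of each seed, so that $v\in[-1,1]^n$. Take two further noisy equations that were not used to compute $v$, with right sides $e,e'$ and triples $(i,j,k),(i',j',k')$. The statistic $e\,v_iv_jv_k\cdot e'\,v_{i'}v_{j'}v_{k'}$ has mean

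$$(1-2\delta)^2\,\mathbb E\big(\langle v,S\rangle/n\big)^6+o(1).$$

Its mean is zero when all right sides are uniform. The assumption at density $\Delta+1$ therefore forces $\mathbb E|\langle v,S\rangle|=o(n)$, which gives (O2). ∎
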